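\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{A Short Proof of Asymptotic Normality for the Stochastic Nested Fixed Point Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main limit theorem of Lu, Seo, Shin, and Zhang (2026) for the stochastic nested fixed point (SNFP) estimator of random coefficients logit demand. Once the noise-free version of the recursion is subtracted, one mean-square bound and one summation by parts reduce the problem to the central limit theorem for i.i.d.\ vectors. Consistency and negligibility of the simulation error follow under the original assumptions. The normal limit at the true parameter is false for some tuning sequences that those assumptions admit. We prove it in every case in which it is true, by giving a necessary and sufficient condition on the pilot estimate. With the pilot used in the original paper, the condition is automatic when the step-size exponent is at most $3/4$, which includes the recommended value $2/3$. For every larger exponent we give a counterexample.
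\end{abstract}

\section{Introduction}\label{sec:intro}

Estimating the demand model of \citet{blp}, henceforth BLP, requires solving a system of share equations in every market at every trial value of the parameter. \citet{lssz}, henceforth LSSZ, avoid this cost with their SNFP estimator. They compute a pilot estimate on $T_0$ of the $T$ markets, take one projected stochastic approximation step of size $\gamma_t=\gamma_0t^{-a}$ for each remaining market, and average the iterates. Shares are simulated with $R$ fresh draws per market. Their main result (Theorems 1--3 and Corollary 1) says that the average is consistent and, if $\sqrt T/R\to0$, has the normal limit of full-sample GMM.

Their proof goes through an oracle recursion that uses exact shares. The oracle is shown to converge almost surely by the Robbins--Siegmund theorem, its projection is removed by a conditional Borel--Cantelli argument, and its limit law is taken from \citet{pj}. The feasible recursion is then coupled to the oracle up to a stopping time, which is controlled by a maximal inequality. For the regularity of the demand inversion, the reader is referred to earlier work.

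This paper makes two contributions. The first is a proof that needs none of these steps. We compare the iterates with the \emph{noise-free} recursion started at the same pilot estimate. That path stays near the true parameter, so a drift inequality for the difference holds on the whole parameter space and no stopping time is required. The difference starts at zero, so its mean square is bounded by a simple induction with no transient term. Summation by parts then gives a linear representation, in which the projection and the simulation bias are ordinary remainders. The oracle is the special case $R=\infty$. All the facts about the inversion that we use are proved in one lemma, from convexity and Jensen's inequality. Normality comes from the Lindeberg--L\'evy theorem, and no result from stochastic approximation is invoked.

The second contribution is a correction. Theorems 1 and 3 of LSSZ (consistency and negligible simulation error) are proved below exactly as stated there. Their Theorem 2 and Corollary 1 (normality around the true value $\theta^\ast$) cannot be proved as stated. Under their assumptions, these conclusions hold if and only if the pilot estimate $\hat\theta$ satisfies $T_0^a(\hat\theta-\theta^\ast)/\sqrt T\pto0$. For their nested fixed point (NFP) pilot with $\sqrt T/R\to0$, this is automatic when $a\le3/4$ and can fail for each $a>3/4$. Their recommended choice $a=2/3$ is therefore unaffected. We do not treat their separate results on a block of draws shared by all online markets.

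\subsection*{Related Literature}

The argument draws on two literatures. The first is averaged stochastic approximation, which goes back to \citet{ruppert} and \citet{pj} and was adapted to GMM by \citet{sgmm,slim}. Solving the update for the error and summing by parts is a known technique, used for example by \citet{pelletier} and \citet{bm}. The bounds of \citet{bm} also contain the initial error divided by the first step size, which is the quantity behind our pilot condition. \citet{anhuo} use a related exact decomposition for preconditioned updates. \citet{gp} study an averaged projected algorithm and bound the probability that the projection acts. Our treatment of the projection is of the same kind. Comparing a stochastic recursion with its mean dynamics is the idea of the ODE method \citep{ljung}. What we add is the observation that centering at the noise-free path lets one second-moment calculation handle the estimated scaling matrix, the projection, the simulation error, and a starting time that grows with $T$.

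The second literature concerns demand inversion. Its formulation as a convex program appears in \citet{gs} and \citet{li}. \citet{bsf} characterize local strong monotonicity of demand and use it to transfer convergence rates from shares to utilities. The second-order expansion in the simulation error, and the resulting bias of order $1/R$, are due to \citet{blinton} and \citet{freyberger}. Our Lemma~\ref{lem:inv} combines these ideas with a curvature bound that is explicit in the draws, which accommodates Gaussian draws without truncation.

\medskip
Section~\ref{sec:model} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The complete proof of the limit theory is in Appendices~\ref{app:lemmas} and~\ref{app:proofs}. Appendix~\ref{app:pilot} examines the NFP pilot and contains the counterexample.

\section{The Demand Model and the SNFP Algorithm}\label{sec:model}

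\subsection{Setup}

A market $O=(Z,X,S)$ has $J$ inside goods. The matrices $X$ and $Z$ have rows $x_j'$ and $z_j'$, the characteristics and instruments of good $j$. The observed shares are $S=(S_1,\dots,S_J)'$, and $S_0:=1-\sum_{j=1}^JS_j$. The parameter is $\theta=(\beta',\mathrm{vec}(\Sigma)')'\in\mathbb R^d$. Given mean utilities $\delta\in\mathbb R^J$, a consumer with taste shock $\nu$ chooses $j\in\{0,\dots,J\}$ with probability
\[
 p_j(\delta,\nu):=\frac{e^{\delta_j+\mu_j}}{\sum_{k=0}^Je^{\delta_k+\mu_k}},
 \qquad \mu_j:=x_j'\Sigma\nu\quad(j\ge1),\qquad \delta_0=\mu_0:=0 .
\]
Put $p:=(p_1,\dots,p_J)'$. If $\nu$ has distribution $P$, the predicted shares are $s(\delta;P):=\int p(\delta,\nu)\,dP(\nu)$. Let $\delta(P)$ solve $s(\delta;P)=S$, with the dependence on $(O,\theta)$ left implicit. The moment function is
\[
 g(O;\theta,P):=Z'\{\delta(P)-X\beta\}.
\]
The true taste distribution is $P^\ast=N(0,I)$. Write
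\[
 m(\theta):=E[g(O;\theta,P^\ast)],\quad G(\theta):=\nabla m(\theta),\quad G^\ast:=G(\theta^\ast),\quad
 \Omega:=\mathrm{Var}[g(O;\theta^\ast,P^\ast)].
\]
Under the assumptions below, Lemma~\ref{lem:inv} shows that these objects are well defined for all $\theta\in\mathbb R^d$.

\subsection{The SNFP Estimator}

The pilot uses markets $O_1,\dots,O_{T_0}$ and a single block of $R$ draws with empirical distribution $P^R$. For a fixed $\eta^\ast>0$, let
\begin{gather*}
 \bar g(\theta):=\frac1{T_0}\sum_{t=1}^{T_0}g(O_t;\theta,P^R),\qquad \hat\Phi(\theta):=\nabla\bar g(\theta),\\
 \hat W(\theta):=\Bigl\{\frac1{T_0}\sum_{t=1}^{T_0}g(O_t;\theta,P^R)g(O_t;\theta,P^R)'+\eta^\ast I\Bigr\}^{-1}.
\end{gather*}
The pilot estimate $\hat\theta$ is a function of the pilot data with values in the parameter space $\Theta$. We call it the \emph{NFP pilot} if it minimizes $\|\bar g(\theta)\|$ over $\Theta$. The scaling matrix is $\hat A:=(\hat\Phi'\hat W\hat\Phi)^\dagger\hat\Phi'\hat W$, evaluated at $\hat\theta$.

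Each later market $t$ has its own block of $R$ draws, with empirical distribution $P_t^R$. Starting from $\theta_{T_0}:=\hat\theta$, the algorithm computes
\begin{equation}\label{eq:snfp}
 \theta_t:=\Pi_\Theta\bigl\{\theta_{t-1}-\gamma_t\hat A\,g(O_t;\theta_{t-1},P_t^R)\bigr\},
 \qquad \bar\theta_T:=\frac1{T-T_0}\sum_{t=T_0+1}^T\theta_t,
\end{equation}
where $\Pi_\Theta$ maps a point to the nearest point of $\Theta$. The oracle iterates $\theta_t^o$ and their average $\bar\theta_T^o$ are obtained by putting $P^\ast$ in place of $P_t^R$ and keeping the same pilot.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Large-Sample Properties}

We use the seven assumptions of LSSZ, with their numbering. All limits are taken as $T\to\infty$.

\begin{assum}[Sampling]\label{a:first}
The markets are i.i.d. All simulation draws, pilot and online, are i.i.d.\ from $P^\ast$ and independent of the markets.
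\end{assum}

\begin{assum}[Parameter space]\label{a:space}
The set $\Theta$ is convex and compact, with $\theta^\ast$ in its interior.
\end{assum}

\begin{assum}[Identification]\label{a:id}
The only zero of $m$ in $\Theta$ is $\theta^\ast$, the rank of $G^\ast$ is $d$, and the limiting weight matrix $W$ is symmetric and positive definite.
\end{assum}

\noindent Define $A^\ast:=(G^{\ast\prime}WG^\ast)^{-1}G^{\ast\prime}W$ and $\Sigma_\theta:=A^\ast\Omega A^{\ast\prime}$, and note that $A^\ast G^\ast=I$.

\begin{assum}[Rates]\label{a:rates}
The steps are $\gamma_t=\gamma_0t^{-a}$, where $\gamma_0>0$ and $1/2<a<1$. Moreover $R\to\infty$, $T_0\to\infty$, and $T_0/T\to0$.
\end{assum}

\begin{assum}[Regular markets]\label{a:markets}
For some finite $\bar J,C_0$ and some $\underline s>0$, almost surely $J\le\bar J$, $\|x_j\|,\|z_j\|\le C_0$ for $1\le j\le J$, and $S_j\ge\underline s$ for $0\le j\le J$.
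\end{assum}

\begin{assum}[Drift]\label{a:drift}
For some $\tilde C>0$ and all $\theta\in\Theta$, $(\theta-\theta^\ast)'A^\ast m(\theta)\ge\tilde C\|\theta-\theta^\ast\|^2$.
\end{assum}

\begin{assum}[Pilot]\label{a:last}
The pilot satisfies $\hat\theta\pto\theta^\ast$. On a neighborhood of $\theta^\ast$, $\hat\Phi(\cdot)$ and $\hat W(\cdot)$ converge uniformly in probability to Lipschitz functions whose values at $\theta^\ast$ are $G^\ast$ and $W$.
\end{assum}

LSSZ state the drift condition separately near and far from $\theta^\ast$, which is equivalent to Assumption~\ref{a:drift} on a compact set. They also list a Lipschitz condition on $m$, which follows from Lemma~\ref{lem:inv}, and a local eigenvalue bound for the pilot limits, which follows from Assumption~\ref{a:id} by continuity. Assumptions~\ref{a:id} and~\ref{a:last} give $\hat A\pto A^\ast$ by the continuous mapping theorem.

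The first result is Theorem 1 of LSSZ.

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumptions~\ref{a:first}--\ref{a:last}, each of $\theta_T$, $\bar\theta_T$, $\theta_T^o$, and $\bar\theta_T^o$ converges in probability to $\theta^\ast$.
\end{theorem}

The remaining results rest on the \emph{noise-free path}
\begin{equation}\label{eq:phi}
 \phi_{T_0}:=\hat\theta,\qquad \phi_t:=\phi_{t-1}-\gamma_t\hat A\,m(\phi_{t-1}),\qquad
 \bar\phi_T:=\frac1{T-T_0}\sum_{t=T_0+1}^T\phi_t ,
\end{equation}
which depends on the data only through the pilot.

\begin{theorem}[Linear representation]\label{thm:lin}
Let Assumptions~\ref{a:first}--\ref{a:last} hold, and put $U_T:=-T^{-1/2}\sum_{t=T_0+1}^TA^\ast g(O_t;\theta^\ast,P^\ast)$. Then $U_T\dto N(0,\Sigma_\theta)$ and
\[
 \sqrt T(\bar\theta_T^o-\bar\phi_T)=U_T+o_p(1).
\]
If also $\sqrt T/R\to0$, then
\[
 \sqrt T(\bar\theta_T-\bar\phi_T)=U_T+o_p(1),\qquad\text{and hence}\qquad \sqrt T(\bar\theta_T-\bar\theta_T^o)\pto0 .
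\]
\end{theorem}

The last assertion is Theorem 3 of LSSZ. Whether $\bar\phi_T$ can be replaced by $\theta^\ast$ depends on the scaled pilot error
\[
 B_T:=\frac{\hat\theta-\theta^\ast}{\gamma_{T_0}\sqrt T}.
\]

\begin{corollary}[Asymptotic normality]\label{cor:clt}
Under Assumptions~\ref{a:first}--\ref{a:last} and $\sqrt T/R\to0$,
\[
 \sqrt T(\bar\theta_T-\theta^\ast)\dto N(0,\Sigma_\theta)\qquad\text{if and only if}\qquad B_T\pto0 .
\]
If $\|B_T\|\pto\infty$, then $\sqrt T\|\bar\theta_T-\theta^\ast\|\pto\infty$. Both statements hold for $\bar\theta_T^o$ without the condition $\sqrt T/R\to0$.
\end{corollary}

The matrix $\Sigma_\theta$ is the GMM sandwich variance. Substituting $W=\Omega^{-1}$ gives the efficient variance $(G^{\ast\prime}\Omega^{-1}G^\ast)^{-1}$.

\subsection{The Pilot Condition}

Theorem 2 and Corollary 1 of LSSZ omit the condition $B_T\pto0$. Their proof applies the theorem of \citet{pj} conditionally on the pilot. That theorem concerns a fixed starting time, whereas here $T_0$ grows with $T$. A recursion started at $T_0$ needs about $1/\gamma_{T_0}$ steps to forget its initial value, and those steps enter the average.

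Any consistent pilot satisfies the condition if $T_0=O(T^{1/(2a)})$. For the NFP pilot more can be said.

\begin{proposition}[The NFP pilot]\label{prop:pilot}
Let $\hat\theta$ be the NFP pilot.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a:first}--\ref{a:last}, $B_T\pto0$ whenever $T_0^{2a}/(TR)\to0$. In particular, $B_T\pto0$ if $a\le3/4$ and $\sqrt T/R\to0$.
\item[(ii)] For each $a\in(3/4,1)$, there are a BLP model and sequences $T_0,R$ that satisfy Assumptions~\ref{a:first}--\ref{a:last} and $\sqrt T/R\to0$, and for which $\|B_T\|\pto\infty$.
\end{enumerate}
\end{proposition}

The failure in (ii) arises because the pilot markets share one block of draws. This leaves an error of order $R^{-1/2}$ in $\hat\theta$, however large $T_0$ is.

\begin{remark}[Resetting the step sizes]\label{rem:reset}
A small change to the algorithm removes the condition. Use the steps $\gamma_0(t-T_0+k)^{-a}$ with $k:=\lceil\sqrt T\rceil$. Appendices~\ref{app:lemmas} and~\ref{app:proofs} use the pilot only through $(\hat\theta,\hat A)\pto(\theta^\ast,A^\ast)$ and its independence from the online data. They therefore apply with $(T_0,T)$ relabeled as $(k,T-T_0+k)$. Since $k^a/\sqrt T\to0$, the normal limit then holds under Assumptions~\ref{a:first}--\ref{a:last} and $\sqrt T/R\to0$ alone, for every $a\in(1/2,1)$.
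\end{remark}

\section{Conclusion}\label{sec:conclusion}

To first order, the SNFP estimator is the sum of an i.i.d.\ average and a noise-free path determined by the pilot. The first part has the GMM limit law and does not involve the simulation draws. The second part can be replaced by $\theta^\ast$ exactly when the pilot error is $o_p(\gamma_{T_0}\sqrt T)$, as it is under the pilot and step sizes that LSSZ recommend.

\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Notation and Preliminary Lemmas}\label{app:lemmas}

The letter $C$ stands for finite nonrandom constants, possibly different at each occurrence. They do not depend on $t$, $T$, $T_0$, $R$, the market, the taste distribution $P$, or $\theta\in\Theta$. Matrix norms are operator norms.

The first lemma is the only place in the main proof where the logit structure is used. It holds for any compact set $\Theta$.

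\begin{lemma}[Demand inversion]\label{lem:inv}
Fix $\theta\in\Theta$ and a market $O$ obeying the bounds in Assumption~\ref{a:markets}. Then $\delta(P)$ exists and is unique for every $P$ with a finite mean. Moreover:
\begin{enumerate}
\item[(i)] $g(O;\theta,P^\ast)$ is smooth in $\theta$, and it and its first two derivatives are bounded by $C$.
\item[(ii)] If $P^R$ is the empirical distribution of $R$ independent draws from $P^\ast$, then $u:=g(O;\theta,P^R)-g(O;\theta,P^\ast)$ satisfies $E\|u\|^2\le C/R$ and $\|Eu\|\le C/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_P:=1+\int\|\nu\|\,dP$ and note that $|\mu_j|\le C\|\nu\|$. The function
\[
 F(\delta):=\int\log\sum_{j=0}^Je^{\delta_j+\mu_j}\,dP-S'\delta
\]
has gradient $s(\delta;P)-S$ and Hessian $H(\delta;P):=\int\{\mathrm{diag}(p)-pp'\}\,dP$. By the Cauchy--Schwarz inequality, $v'\{\mathrm{diag}(p)-pp'\}v\ge\sum_{j=1}^Jp_0p_jv_j^2$. Since $p_0p_j\ge e^{-C(1+\|\delta\|+\|\nu\|)}$, Jensen's inequality gives
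\begin{equation}\label{eq:curv}
 H(\delta;P)\succeq e^{-C(\|\delta\|+\ell_P)}I .
\end{equation}
Also $F(0)\le C\ell_P$ and, because $\delta_0=0$,
\[
 F(\delta)\ge\sum_{j=0}^JS_j\Bigl(\max_{0\le k\le J}\delta_k-\delta_j\Bigr)-C\ell_P\ge\underline s\|\delta\|_\infty-C\ell_P .
\]
Thus $F$ is strictly convex and coercive. Its minimizer is the unique solution $\delta(P)$, and $F(\delta(P))\le F(0)$ yields
\begin{equation}\label{eq:size}
 \|\delta(P)\|\le C\ell_P .
\end{equation}

\emph{Part (i).} The derivatives of $p$ in $(\delta,X,\Sigma)$ are locally bounded by polynomials in $\|\nu\|$, so $s(\delta;P^\ast)$ is smooth in these variables. By \eqref{eq:curv} and the implicit function theorem, $g(O;\theta,P^\ast)$ is jointly smooth in $(O,\theta)$ wherever $S_0,\dots,S_J>0$. For each $J\le\bar J$, the admissible $(O,\theta)$ form a compact subset of that region.

\emph{Part (ii).} Write $\delta^\ast:=\delta(P^\ast)$, $h:=\delta(P^R)-\delta^\ast$, $H^\ast:=H(\delta^\ast;P^\ast)$, and $\ell:=\ell_{P^R}$. Both $\Delta:=s(\delta^\ast;P^R)-S$ and $D:=H(\delta^\ast;P^R)-H^\ast$ are averages of $R$ bounded, centered, i.i.d.\ terms. Hence $E\Delta=0$, $E\|\Delta\|^4\le C/R^2$, and $E\|D\|^2\le C/R$. By the definition of $h$,
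\begin{equation}\label{eq:h}
 s(\delta^\ast+h;P^R)-s(\delta^\ast;P^R)=-\Delta .
\end{equation}
By \eqref{eq:curv} and \eqref{eq:size}, $H(\cdot\,;P^R)\succeq e^{-C\ell}I$ on the segment from $\delta^\ast$ to $\delta^\ast+h$. Taking the inner product of \eqref{eq:h} with $h$ therefore gives
\begin{equation}\label{eq:lip}
 \|h\|\le e^{C\ell}\|\Delta\| .
\end{equation}
By Jensen's inequality, $Ee^{4C\ell}\le Ee^{4C(1+\|\nu\|)}<\infty$. So $E\|h\|^2\le C/R$ by the Cauchy--Schwarz inequality. Next, the second derivatives of $p$ in $\delta$ are bounded uniformly in $(\delta,\nu)$. Taylor's theorem applied to \eqref{eq:h} then gives
\begin{equation}\label{eq:taylor}
 E\|H^\ast h+\Delta\|\le E\bigl[\|D\|\,\|h\|+C\|h\|^2\bigr]\le C/R .
\end{equation}
Since $E\Delta=0$ and $\|(H^\ast)^{-1}\|\le C$, we get $\|Eh\|\le C/R$. Finally, $u=Z'h$.
\end{proof}

In the rest of this appendix and in Appendix~\ref{app:proofs}, Assumptions~\ref{a:first}--\ref{a:last} are in force, $T$ is large, and \emph{the origin is moved so that $\theta^\ast=0$}. Sums without limits run over $T_0<t\le T$. Let $E_t$ denote expectation given the pilot data and all markets and draws up to time $t$. Put
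\[
 e_t:=\theta_t-\phi_t,\quad g_t:=g(O_t;\theta_{t-1},P_t^R),\quad g_t^\circ:=g(O_t;0,P^\ast),\quad
 b_t:=E_{t-1}g_t-m(\theta_{t-1}).
\]
By Lemma~\ref{lem:inv}, $m$ and $G$ are bounded and Lipschitz on $\Theta$. Market $t$ and its draws are independent of the past, so the same lemma gives
\begin{equation}\label{eq:moments}
 \|b_t\|\le\frac CR,\qquad E_{t-1}\|g_t\|^2\le C,\qquad
 E_{t-1}\|g_t-g_t^\circ\|^2\le C\Bigl(\|\theta_{t-1}\|^2+\frac1R\Bigr).
\end{equation}
The oracle satisfies \eqref{eq:moments} with $1/R$ replaced by zero. Every argument below covers it with that replacement.

Choose $r_0>0$ so that the ball $N:=\{\|\theta\|\le3r_0\}$ lies in $\Theta$ and $\|A^\ast G-I\|\le1/8$ on $N$. For $r_1\in(0,r_0]$, the pilot event
\[
 \mathcal E:=\{\|\hat\theta\|\le r_1,\ \|\hat A-A^\ast\|\le r_1\}
\]
has probability tending to one. If $r_1$ is small enough, then on $\mathcal E$ we have $\|\hat AG-I\|\le1/4$ on $N$ and, for a constant $c>0$,
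\begin{equation}\label{eq:drift}
 (\theta-\phi)'\hat A\{m(\theta)-m(\phi)\}\ge c\|\theta-\phi\|^2
 \qquad\text{for all }\theta\in\Theta,\ \|\phi\|\le r_1 .
\end{equation}
For $\theta\in N$, this follows by integrating $\hat AG$ along the segment from $\phi$ to $\theta$. For $\theta\notin N$, the left side is within $Cr_1$ of $\theta'A^\ast m(\theta)\ge9\tilde Cr_0^2$, while $\|\theta-\phi\|$ is at most the diameter of $\Theta$. Fix such an $r_1$.

\begin{lemma}[The noise-free path]\label{lem:path}
On $\mathcal E$, $\|\phi_t\|$ is nonincreasing in $t$, and $\sum\|\phi_{t-1}\|\le2\|\hat\theta\|/\gamma_{T_0}$.
\end{lemma}

\begin{proof}
Let $y_t:=\phi_t/\gamma_t$. Dividing the recursion \eqref{eq:phi} by $\gamma_t$ gives
\begin{equation}\label{eq:y}
 y_t=y_{t-1}-\phi_{t-1}-\kappa_t,\qquad
 \kappa_t:=\hat Am(\phi_{t-1})-\phi_{t-1}-(\gamma_t^{-1}-\gamma_{t-1}^{-1})\phi_{t-1}.
\end{equation}
Suppose $\|\phi_{t-1}\|\le r_1$. Since $\|\hat AG-I\|\le1/4$ on $N$ and $0\le\gamma_t^{-1}-\gamma_{t-1}^{-1}\le CT_0^{a-1}\le1/4$, we have $\|\kappa_t\|\le\|\phi_{t-1}\|/2$. As $\phi_{t-1}=\gamma_{t-1}y_{t-1}$ and $\gamma_{t-1}\le1$,
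\begin{equation}\label{eq:contract}
 \|y_t\|\le(1-\gamma_{t-1}/2)\|y_{t-1}\|=\|y_{t-1}\|-\|\phi_{t-1}\|/2 .
\end{equation}
In particular $\|\phi_t\|\le\|\phi_{t-1}\|$, so \eqref{eq:contract} holds for all $t>T_0$ by induction. Summing it over $t$ gives the bound.
\end{proof}

\begin{lemma}[Mean-square bound]\label{lem:ms}
On $\mathcal E$, $E_{T_0}\|e_t\|^2\le C(\gamma_t+R^{-2})$ for $T_0\le t\le T$.
\end{lemma}

\begin{proof}
Put $q_t:=\gamma_t+R^{-2}$. Since $\phi_t\in\Theta$, projecting onto $\Theta$ cannot increase the distance to $\phi_t$. Hence $\|e_t\|\le\|e_{t-1}-\gamma_t\hat A\{g_t-m(\phi_{t-1})\}\|$. Squaring, and using \eqref{eq:moments} and \eqref{eq:drift},
\[
 E_{t-1}\|e_t\|^2\le(1-2c\gamma_t)\|e_{t-1}\|^2+\frac{C\gamma_t}{R}\|e_{t-1}\|+C\gamma_t^2
 \le(1-c\gamma_t)\|e_{t-1}\|^2+K\gamma_tq_t
\]
for a constant $K$. Because $a<1$ and $T_0$ is large, $c\gamma_t\le1$ and $q_{t-1}/q_t\le t/(t-1)\le1+c\gamma_t/2$. Let $M:=2K/c$. If $E_{T_0}\|e_{t-1}\|^2\le Mq_{t-1}$, then
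\[
 E_{T_0}\|e_t\|^2\le(1-c\gamma_t/2)Mq_t+K\gamma_tq_t=Mq_t .
\]
The induction starts from $e_{T_0}=0$.
\end{proof}

\section{Proofs of the Theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
On $\mathcal E$, Lemmas~\ref{lem:path} and~\ref{lem:ms} give $E_{T_0}\|\theta_t\|\le\|\hat\theta\|+C(\gamma_{T_0}^{1/2}+R^{-1})$ for every $t$, and hence the same bound for $\bar\theta_T$. The bound is $o_p(1)$, so Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Write the update \eqref{eq:snfp} as $\theta_t=\theta_{t-1}-\gamma_t\hat Ag_t+\gamma_t\pi_t$, so that $\gamma_t\pi_t$ is the displacement caused by the projection. Define
\[
 \rho_t:=m(\theta_{t-1})-m(\phi_{t-1})-G^\ast e_{t-1},\qquad \zeta_t:=g_t-g_t^\circ-E_{t-1}g_t .
\]
Subtracting \eqref{eq:phi} from the update and dividing by $\gamma_t$ gives the identity
\begin{equation}\label{eq:identity}
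 \hat AG^\ast e_{t-1}+\hat Ag_t^\circ=\frac{e_{t-1}-e_t}{\gamma_t}+\pi_t-\hat A(\rho_t+b_t+\zeta_t).
\end{equation}
We show that each of the five terms on the right sums to $o_p(\sqrt T)$. Work on $\mathcal E$ and write $E$ for $E_{T_0}$. Since $R^{-2}\le1/T\le C\gamma_T$, Lemma~\ref{lem:ms} bounds both $E\|e_{t-1}\|^2$ and $E\|e_t\|^2$ by $C\gamma_t$. Also $\sum\gamma_t\le CT^{1-a}$.

\emph{Increments.} Summation by parts and $e_{T_0}=0$ give
\[
 \sum\frac{e_{t-1}-e_t}{\gamma_t}=-\frac{e_T}{\gamma_T}+\sum(\gamma_t^{-1}-\gamma_{t-1}^{-1})e_{t-1}.
\]
The expected norm is at most $CT^{a/2}+C\sum t^{a-1}t^{-a/2}\le CT^{a/2}$.

\emph{Projection.} We have $\|\pi_t\|\le\|\hat Ag_t\|$ because $\theta_{t-1}\in\Theta$. If $\|e_{t-1}\|\le r_0$ and $\gamma_t\|\hat Ag_t\|\le r_0$, the unprojected point lies in $N$ and $\pi_t=0$. Therefore
\[
 \|\pi_t\|\le\|\hat Ag_t\|\Bigl(\frac{\|e_{t-1}\|^2}{r_0^2}+\frac{\gamma_t\|\hat Ag_t\|}{r_0}\Bigr).
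\]
Applying $E_{t-1}$ and \eqref{eq:moments} gives $E\|\pi_t\|\le C\gamma_t$. Thus $\sum E\|\pi_t\|\le CT^{1-a}$.

\emph{Linearization error.} Since $G$ is Lipschitz, $\|\rho_t\|\le C\|e_{t-1}\|(\|e_{t-1}\|+\|\phi_{t-1}\|)$. By Lemma~\ref{lem:path},
\[
 \sum E\|\rho_t\|\le C\sum\gamma_t+C\gamma_{T_0}^{1/2}\sum\|\phi_{t-1}\|\le C(T^{1-a}+T^{a/2}).
\]

\emph{Simulation bias.} By \eqref{eq:moments}, $\sum\|b_t\|\le CT/R$.

\emph{Residual noise.} Since $E_{t-1}g_t^\circ=0$, $\zeta_t$ equals $g_t-g_t^\circ$ minus its conditional mean. These terms are orthogonal, so \eqref{eq:moments} and Lemma~\ref{lem:path} give
\[
 E\Bigl\|\sum\zeta_t\Bigr\|^2\le C\sum\bigl(\gamma_t+\|\phi_{t-1}\|^2+R^{-1}\bigr)\le C(T^{1-a}+T^a+T/R)=o(T).
\]

Each of $T^{a/2}$, $T^{1-a}$, and $T/R$ is $o(\sqrt T)$, and $\Pr(\mathcal E)\to1$. Summing \eqref{eq:identity} and using Markov's inequality, we obtain
\[
 \hat AG^\ast\,T^{-1/2}\sum e_{t-1}=-\hat A\,T^{-1/2}\sum g_t^\circ+o_p(1).
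\]
The $g_t^\circ$ are bounded, centered, and i.i.d., and $T_0/T\to0$. Hence $T^{-1/2}\sum g_t^\circ\dto N(0,\Omega)$ and $U_T\dto N(0,\Sigma_\theta)$. Since $\hat A\pto A^\ast$ and $A^\ast G^\ast=I$, it follows that $T^{-1/2}\sum e_{t-1}=U_T+o_p(1)$. Finally, $(T-T_0)(\bar\theta_T-\bar\phi_T)=\sum e_{t-1}+e_T$, and $e_T$ is bounded on $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
By Theorem~\ref{thm:lin},
\begin{equation}\label{eq:split}
 \sqrt T\,\bar\theta_T=U_T+\sqrt T\,\bar\phi_T+o_p(1).
\end{equation}
Lemma~\ref{lem:path} gives $\sqrt T\|\bar\phi_T\|\le C\|B_T\|$ on $\mathcal E$. So $B_T\pto0$ implies the normal limit.

For the other assertions, sum \eqref{eq:y} to get
\[
 \sum\phi_t=y_{T_0}-y_T-\sum\kappa_t+(\phi_T-\phi_{T_0}).
\]
On $\mathcal E$, each of the last three terms has norm $o_p(1)\|y_{T_0}\|$. First, $\|y_T\|\le e^{-(T-T_0)\gamma_T/2}\|y_{T_0}\|$ by \eqref{eq:contract}. Second, $\|\kappa_t\|\le C(\|\hat A-A^\ast\|+\|\hat\theta\|+T_0^{a-1})\|\phi_{t-1}\|$ and $\sum\|\phi_{t-1}\|\le2\|y_{T_0}\|$. Third, $\|\phi_T-\phi_{T_0}\|\le2\gamma_{T_0}\|y_{T_0}\|$. Since $y_{T_0}=\sqrt TB_T$,
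\begin{equation}\label{eq:B}
 \|\sqrt T\,\bar\phi_T-B_T\|\le o_p(1)\|B_T\| .
\end{equation}
Together with \eqref{eq:split}, this proves the divergence claim.

Now suppose $\sqrt T\,\bar\theta_T\dto N(0,\Sigma_\theta)$. The vectors $U_T$ and $\sqrt T\,\bar\phi_T$ are independent, and $U_T$ has the same limit law as their sum. A normal characteristic function has no zeros, so the characteristic function of $\sqrt T\,\bar\phi_T$ tends to one everywhere. Hence $\sqrt T\,\bar\phi_T\pto0$, and $B_T\pto0$ by \eqref{eq:B}.
\end{proof}

\section{The NFP Pilot: Rate and Counterexample}\label{app:pilot}

This appendix uses the original coordinates. Nothing in the preceding proofs depends on it.

\begin{proof}[Proof of Proposition~\ref{prop:pilot}(i)]
The function $\bar g$ is smooth by \eqref{eq:curv} and the implicit function theorem. With probability tending to one, $\hat\theta$ is interior, and then $\hat\Phi(\hat\theta)'\bar g(\hat\theta)=0$. By Assumption~\ref{a:last}, $\hat\Phi(\hat\theta)\pto G^\ast$ and $\bar g(\hat\theta)=\bar g(\theta^\ast)+\{G^\ast+o_p(1)\}(\hat\theta-\theta^\ast)$. Therefore
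\begin{equation}\label{eq:pilot}
 \hat\theta-\theta^\ast=-\bigl\{(G^{\ast\prime}G^\ast)^{-1}G^{\ast\prime}+o_p(1)\bigr\}\,\bar g(\theta^\ast).
\end{equation}
Lemma~\ref{lem:inv} and the triangle inequality give $E\|\bar g(\theta^\ast)\|\le C(T_0^{-1/2}+R^{-1/2})$. Thus
\[
 B_T=O_p\bigl(T_0^{a-1/2}T^{-1/2}+T_0^a(TR)^{-1/2}\bigr).
\]
The first term vanishes because $a<1$, and the second by hypothesis. If $a\le3/4$, then $T_0^{2a}/(TR)\le\sqrt T/R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}(ii)]
Since $a>3/4$, we can choose $1/2<\lambda_1<\lambda_2<1$ with $2a\lambda_2>1+\lambda_1$. Let $R:=\lceil T^{\lambda_1}\rceil$ and $T_0:=\lceil T^{\lambda_2}\rceil$. Then Assumption~\ref{a:rates} holds, and
\[
 \sqrt T/R\to0,\qquad R/T_0\to0,\qquad T_0^a(TR)^{-1/2}\to\infty .
\]

\emph{The model.} Take one inside good with a scalar characteristic $x$, so that $\theta=(\beta,\sigma)'$, and let $\theta^\ast=(1,1)'$. Let $x$ and $\xi$ be independent and uniform on $\{x_0,1\}$ and $\{-1,1\}$, where $x_0\in(0,1)$ is chosen below. With $\Lambda(w):=e^w/(1+e^w)$ and $\dot\Lambda$ its derivative, set
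\[
 S:=E_\nu\Lambda(x+\xi+x\nu),\qquad z:=(\mathbf 1\{x=x_0\},\mathbf 1\{x=1\})' .
\]
Sample markets and draws as in Assumption~\ref{a:first}. A market takes only four values, so Assumption~\ref{a:markets} holds. We have $g(O;\theta^\ast,P^\ast)=z\xi$, so $m(\theta^\ast)=0$ and $\Omega=I/2$. Put $W:=(\Omega+\eta^\ast I)^{-1}$.

By implicit differentiation, the row of $G^\ast$ that corresponds to the value $x$ is $-\frac x2(1,k(x))$, where
\[
 k(x):=\frac12\sum_{\xi=\pm1}\frac{E_\nu[\nu\dot\Lambda(x+\xi+x\nu)]}{E_\nu\dot\Lambda(x+\xi+x\nu)} .
\]
The function $k$ is continuous and $k(0)=0$. At $x=1$, the term with $\xi=-1$ vanishes by symmetry. The term with $\xi=1$ is negative, because $\dot\Lambda(2+\nu)<\dot\Lambda(2-\nu)$ for $\nu>0$. We may therefore fix $x_0$ with $k(x_0)\ne k(1)$. Then $G^\ast$ is invertible and $A^\ast=(G^\ast)^{-1}$. Let $\Theta$ be a closed ball around $\theta^\ast$ on which $\|A^\ast G-I\|\le1/2$. Assumptions~\ref{a:space}, \ref{a:id}, and~\ref{a:drift} follow.

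\emph{Assumption~\ref{a:last}.} Fix one of the four markets. The share $s(\delta;P^R)$ and its first partial derivatives in $(\delta,\sigma)$ are averages of continuous functions dominated by $1+|\nu|$. By the uniform law of large numbers, they converge in probability to their $P^\ast$ counterparts, uniformly on compact sets. Since $\ell_{P^R}=O_p(1)$, \eqref{eq:lip} shows that $\delta(P^R)\pto\delta(P^\ast)$ uniformly on $\Theta$. The same is then true of $\partial_\sigma\delta=-\partial_\sigma s/\partial_\delta s$, whose limiting denominator is bounded below by \eqref{eq:curv}.

The sample frequencies of the four markets tend to $1/4$. Hence $\bar g$, $\hat\Phi$, and $\hat W$ converge uniformly in probability to the smooth functions $m$, $G$, and $\{E[g(O;\cdot,P^\ast)g(O;\cdot,P^\ast)']+\eta^\ast I\}^{-1}$. As $\theta^\ast$ is the only zero of $m$ in the compact set $\Theta$, the minimizer $\hat\theta$ of $\|\bar g\|$ is consistent. So Assumption~\ref{a:last} holds.

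\emph{The pilot error.} At $\theta^\ast$, \eqref{eq:taylor} gives $h=-\Delta/H^\ast+O_p(1/R)$ for each of the four markets. The pilot average of $z\xi$ is $O_p(T_0^{-1/2})=o_p(R^{-1/2})$. Writing $\nu_1,\dots,\nu_R$ for the pilot draws, the second coordinate of $\sqrt R\,\bar g(\theta^\ast)$ is therefore
\[
 -\frac1{\sqrt R}\sum_{r=1}^R\{\psi(\nu_r)-E\psi(\nu)\}+o_p(1),\qquad
 \psi(w):=\frac14\sum_{\xi=\pm1}\frac{\Lambda(1+\xi+w)}{E_\nu\dot\Lambda(1+\xi+\nu)} .
\]
The function $\psi$ is bounded and strictly increasing, so this coordinate has a nondegenerate normal limit. Because $G^\ast$ is invertible, \eqref{eq:pilot} gives, with probability tending to one,
\[
 \|B_T\|\ge C^{-1}\,T_0^a(TR)^{-1/2}\,\|\sqrt R\,\bar g(\theta^\ast)\| .
\]
The right side tends to infinity in probability.
\end{proof}

\end{document}
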